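# Event-Based Backpropagation obeys a Three-Halves Step-Size Law at Minima Pinned to the Spiking Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact gradient of a network of leaky integrate-and-fire neurons diverges at weights where a membrane potential grazes the threshold. These weights have measure zero, but minima of the loss can lie among them, even when a single neuron learns the AND function. We determine when gradient descent converges to such a *pinned* minimum, assuming that the minimum is nondegenerate and that the loss favors delaying each grazing spike. The network may be recurrent, with any number of grazing contacts. For unclipped minibatch descent with regularly decreasing step sizes $\eta_k$ of infinite sum and arbitrarily weak Laplace-type update noise, convergence has positive probability if and only if $\sum_k\eta_k^{3/2}<\infty$. The diverging gradient can therefore enforce the absence of spikes as an exact constraint, but the Robbins–Monro condition $\sum_k\eta_k^2<\infty$ does not suffice. With a small constant step size $\eta$, the weights are ejected after order $\eta^{-3/2}$ steps. For a single grazing contact, we prove the local form of this law for full-batch descent without any noise. Clipping at a slowly growing level makes the Robbins–Monro condition sufficient again.

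## 1 Introduction

Where does the training of a spiking neural network end when its gradients are exact? Wunderlich and Pehle [1] derived EventProp, which computes the gradient of a general loss for recurrent leaky integrate-and-fire networks. Their formula holds away from critical weights, where spikes appear or disappear. They point out that it diverges as a threshold crossing becomes tangential, and that it carries no information on the benefit of adding or removing a spike. They leave open how effective optimization with this gradient can be.

For smooth losses, stochastic gradient descent converges locally under the Robbins–Monro conditions $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$ [2, 3]. Since the critical weights are exceptional, one might expect the same for spiking networks. We show that they create a different kind of attractor, with a different convergence condition.

### Minima in the Critical Set

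Suppose that a neuron should fire early for one input and stay silent for another. Its weights improve until the second input brings it exactly to threshold. At this point the gradient is nonzero on the silent side and unbounded on the firing side. We call such a minimum pinned. Pinned minima persist under small changes of the task, as the active constraints of an optimization problem do.

### Gradient Descent against a Diverging Gradient

A heuristic calculation shows what to expect. A step of size $\eta$ overshoots the critical surface by a distance $z$ of order $\eta$. The gradient there has size $z^{-1/2}$, so the next step throws the weights back by about $\sqrt\eta$. They return after about $\eta^{-1/2}$ steps.

In a fraction of order $\eta$ of these returns, the overshoot is below $\eta^2$ and the next step has length of order one. Large steps should therefore occur at rate $\eta^{3/2}$ per iteration.

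We prove matching upper and lower bounds of this order. Theorem 1 treats nondegenerate pinned minima with any number of grazing contacts, under weak update noise. Theorem 2 removes the noise for one contact and full batches.

### Previous Work

Exact spike-time gradients go back to SpikeProp [4]. Large updates at nearly tangential crossings were noted in [5], sudden surges of the training error were studied in [6], and [7] proposes an adaptive learning rate against them. Harmful spike deletion and fragmented loss landscapes are documented in [8, 9]. Klos and Memmesheimer [10] avoid the discontinuities by changing the neuron model. Holberg and Salvi [11] establish pathwise gradients for stochastic networks under a transversality assumption, and [12] analyzes the effect of slow crossings on simulation error. The square-root singularity at grazing is classical [13].

Convergence theory for nonsmooth optimization, such as [14], assumes a locally Lipschitz loss and does not apply here. Escape by one large jump is known for dynamics driven by heavy-tailed noise [15, 16]. In our setting the optimizer produces the heavy tail itself, and the jump rate depends on how closely it approaches the singularity. We know of no earlier necessary and sufficient step-size condition for this problem.

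Our proofs borrow the window argument of stochastic approximation [3], the distance argument for relaxation methods [17], and the use of curves carrying regular densities in chaotic dynamics [18].

## 2 Results

### 2.1 Network Model and Loss

We use the model of [1] on a trial $[0,T]$, with arbitrary connectivity and weights $w\in\mathbb R^P$.

| Free dynamics | Spike condition | Effect of a spike |
|---|---|---|
| $\tau_{\rm mem}\dot V=-V+I$, $\ \tau_{\rm syn}\dot I=-I$ | $V=\vartheta$ and $\dot V>0$ | $V$ is reset to $0$, and each target's current jumps by the synaptic weight |

Here $\vartheta>0$ and $V(0)=I(0)=0$. The training set consists of finitely many examples $x$, each a finite collection of input spikes. The loss $\mathcal L$ is the average of losses $\mathcal L_x$.

For each fixed order of events, $\mathcal L_x$ is assumed to be a smooth function of the weights and spike times. This includes the losses $l_{\rm p}(t^{\rm post})+\int_0^T l_V(V,t)\,dt$ of [1], with or without weight decay. We write $\nabla\mathcal L_x$ for the output of EventProp, using any fixed measurable convention where it is undefined.

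### 2.2 Pinned Minima

A *contact* occurs when a neuron reaches $\vartheta$. It is *tangential* if $\dot V=0$ there, in which case the neuron does not fire. A *variant* is a trajectory in which we instead choose freely whether each tangential contact fires. The *causal past* of a contact consists of the earlier spikes of that neuron and of its presynaptic neurons, together with their causal pasts.

We call $w^*$ a *grazing point of order* $d\ge1$ if the following conditions hold.

- **(G1)** In every variant of every example, the contacts are finite in number and occur at distinct times, different from $T$ and from the input times.
- **(G2)** The actual trajectories have $d$ tangential contacts in total. Every tangential contact of a variant is one of these and has the same causal past.
- **(G3)** The vectors $\nu_i=\nabla z_i(w^*)$, $1\le i\le d$, are linearly independent. Here $z_i(w)$ is the height above $\vartheta$ of the voltage peak at contact $i$, computed from its causal past without firing at that peak.

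Condition (G2) excludes the coincidence that firing a grazing spike creates another tangency. It allows that spike to destroy later tangencies.

Call a nearby weight vector *silent* if all $z_i\le0$. This refers only to the $d$ grazing spikes. By Lemma 1 below, $\mathcal L$ agrees on silent weights with a function $F$ that is smooth on a full neighborhood of $w^*$.

A grazing point is a **pinned minimum** if, in addition:

- **(P1)** In every variant, the total derivative of the loss with respect to the time of each fired tangential spike is negative.
- **(P2)** There are $\lambda_1,\dots,\lambda_d>0$ with
$$\nabla F(w^*)+\sum_i\lambda_i\nu_i=0,\tag{1}$$
and the restriction of $F$ to $M=\{z_1=\dots=z_d=0\}$ has a positive definite Hessian at $w^*$. The Hessian condition is void if $d=P$.

Condition (P2) says that $w^*$ is a nondegenerate local minimum among silent weights. It is a local minimum among all weights if firing the grazing spikes raises the loss, although we do not need this. The system consisting of (1) and $z=0$ is nonsingular. By the implicit function theorem, pinned minima therefore persist under small changes of the input times, the time constants and the loss.

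### 2.3 Convergence and Escape

Consider the iteration
$$w_{k+1}=w_k-\eta_k\big(\nabla\mathcal L_{B_k}(w_k)+\xi_k\big).\tag{2}$$
The $B_k$ are independent uniform minibatches of any fixed size, possibly the whole training set, and $\mathcal L_B$ is the average over $B$.

The $\xi_k$ are i.i.d., centered and independent of the batches. Their log-density is concave and Lipschitz. Independent Laplace or logistic coordinates of arbitrarily small scale are examples.

The step sizes are deterministic and satisfy
$$0<\eta_{k+1}\le\eta_k\le2\eta_{k+1},\qquad\sum_k\eta_k=\infty.\tag{3}$$
Put $H_n=\sum_{k<n}\eta_k^{3/2}$.

**Theorem 1.** *Let $w^*$ be a pinned minimum, and consider (2) under these assumptions.*

**(a)** *For every initial weight vector,*
$$\mathbb P(w_k\to w^*)>0\quad\Longleftrightarrow\quad\sum_k\eta_k^{3/2}<\infty.$$

**(b)** *There are neighborhoods $U_0\subset U$ of $w^*$ and constants $\bar\eta,c,C>0$, independent of the step sizes, with the following property. Let $\eta_0\le\bar\eta$, let $w_0\in U_0$ be silent, and put $\tau=\inf\{k:w_k\notin U\}$. Then, for all $n$,*
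$$\mathbb P(\tau\le n)\le C(\sqrt{\eta_0}+H_n),\qquad\mathbb EH_\tau\le C.\tag{4}$$
*If $H_\infty<\infty$, then $w_k\to w^*$ almost surely on $\{\tau=\infty\}$. If $H_\infty=\infty$, then $\tau<\infty$ almost surely and*
$$\mathbb P(|w_\tau-w_{\tau-1}|>\rho)\ge c\rho^{-2}\qquad(\rho\ge1).\tag{5}$$

**(c)** *Suppose instead that $\nabla\mathcal L_{B_k}$ is clipped to norm at most $G_k$, where $G_k\to\infty$ and $\eta_kG_k\to0$. Then $\sum\eta_k^2<\infty$ implies $\mathbb P(w_k\to w^*)>0$.*

For $\eta_k=\eta_0(k+1)^{-\alpha}$ with $0\le\alpha\le1$, unclipped descent can thus converge to $w^*$ exactly when $\alpha>2/3$. For a small constant step size, (4) gives
$$c\,\eta^{-3/2}\le\mathbb E\tau\le C\,\eta^{-3/2}.$$
By (5), lowering a constant step size postpones the escape without making it small.

The same local law can be proved without noise.

**Theorem 2.** *Let $w^*$ be a pinned minimum of order one, and let $w_{k+1}=w_k-\eta_k\nabla\mathcal L(w_k)$ with step sizes satisfying (3). There are $U_0\subset U$, $\bar\eta$ and $C$, independent of the step sizes, such that (4) holds when $\eta_0\le\bar\eta$ and $w_0$ is uniform on the silent part of $U_0$.*

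*If $H_\infty=\infty$, almost every such initial point leaves $U$. If $H_\infty<\infty$, all but a fraction $C(\sqrt{\eta_0}+H_\infty)$ of them converge to $w^*$.*

### 2.4 Learning the AND Function

Take one neuron with two synapses and three examples: a spike at time zero on the first synapse, on the second, or on both. A total weight $u$ produces the potential $uK(t)$, where the postsynaptic kernel $K$ peaks at $t_*$. Put $u_c=\vartheta/K(t_*)$ and let $T>2t_*$.

Let $t(u)$ be the first spike time, with $t(u)=T$ if there is none. Consider
$$3\mathcal L(w)=t(w_1+w_2)-t(w_1)-t(w_2).$$
Later spikes do not enter this loss and can be ignored.

The unique global minimum is $w^*=(u_c,u_c)$. Indeed, it is the unique minimizer on $\{w_1,w_2\le u_c\}$, and $3\mathcal L(w^*)<t_*-2T$. If either weight exceeds $u_c$, then $3\mathcal L\ge-t_*-T>t_*-2T$.

This minimum is pinned, with $z_i=w_iK(t_*)-\vartheta$ and $\lambda_i=-t'(2u_c)/(3K(t_*))>0$. Schedules with $1/2<\alpha\le2/3$ satisfy the Robbins–Monro conditions, yet (2) converges to this optimum with probability zero.

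The long steps constructed in the proof of (5) decrease $w_1+w_2$. In the setting of (5), the escape therefore stops the neuron from firing on the coincident input with a probability bounded below independently of the step sizes. That example then supplies no restoring gradient.

## 3 Discussion

The divergence of the exact gradient has two effects. It prevents unwanted spikes from persisting, even though EventProp never evaluates the loss jump that they cause. Its time average supplies exactly the Lagrange multipliers in (1), as Section 4.2 shows. The same divergence also ejects the weights unless $\sum\eta_k^{3/2}$ is finite. Clipping at a growing level keeps the first effect and removes the second.

There is a general reason to look for minima in the critical set. Suppose that weights are not shared. At a noncritical weight, differentiating the threshold equations gives an invertible triangular system for the changes of the spike times. Its right-hand side contains the vector of postsynaptic potentials at each spike. If these vectors are linearly independent for each neuron, across all examples, the map from weights to spike times is a submersion. A spike-time loss with a nonzero timing derivative then cannot be stationary there. This applies to first-spike cross-entropy when all output neurons fire.

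Our results concern convergence to a given nondegenerate minimum and do not assert global convergence. They do not cover critical points at which a threshold crossing coincides with an incoming spike. They also do not cover Adam, which was used in [1], or fresh data from a continuous distribution. The noise-free statement for several simultaneous grazing contacts remains open.

## 4 Methods

### 4.1 The Loss near a Grazing Point

Number the tangential contacts chronologically within each example.

**Lemma 1.** *Near a grazing point, spike $i$ can be fired only if $z_i>0$. In that case, whether it is fired depends only on which of $z_1,\dots,z_{i-1}$ are positive, and it is fired if none is. If $A$ is the set of grazing spikes fired on example $x$, then*
$$\mathcal L_x(w)=\Phi_{x,A}\big(w,(\sqrt{z_i(w)})_{i\in A}\big)$$
*with $\Phi_{x,A}$ smooth. Under (P1), its derivatives in the square-root arguments are positive.*

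*Proof.* For a fixed order of events, the potential of a neuron is
$$\sum_{\text{arrivals }a}w_aK(t-t_a)-\vartheta\sum_{\text{own spikes }b}e^{-(t-t_b)/\tau_{\rm mem}},$$
where both sums run over earlier events. This expression is smooth in all its arguments.

Follow the events chronologically. Transversal spike times depend smoothly on $w$ and on earlier spike times, by the implicit function theorem.

At a tangential contact, $\ddot V=-\vartheta/(\tau_{\rm mem}\tau_{\rm syn})<0$. By (G2), its causal past consists of transversal spikes of the actual trajectory, so $z_i$ is the same smooth function in every variant containing it. The Morse lemma gives
$$V=\vartheta+z_i(w)-u(t,w)^2,\qquad\partial_tu>0.$$
The neuron fires exactly when $z_i>0$, at $u=-\sqrt{z_i}$. This spike time is smooth in $(w,\sqrt{z_i})$, with negative derivative in the second argument.

We continue along the corresponding variant. By (G1) and compactness, no other contacts arise for $w$ close to $w^*$. The claims follow from the chain rule. ∎

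We can now define $F_x=\Phi_{x,\emptyset}$, with averages $F$ and $F_B$.

### 4.2 Force Balance and Stability

Let $\pi$ be the nearest-point projection onto $M$. Then $(\pi,z)$ is a smooth chart near $w^*$. Set
$$U=\{w:|\pi(w)-w^*|<R,\ |z_i(w)|<R\text{ for all }i\}.$$
Let $U'$ be a ball of radius $O(R)$ that contains the $R$-neighborhood of $U$.

We choose $R$ small, then a number $\delta_0$ small, and then $\bar\eta$ small. In the estimates below, $c$ and $C$ are positive constants independent of these choices and of the step sizes. We write $a\asymp b$ if $cb\le a\le Cb$. Let $\mathcal F_k$ denote the history up to $w_k$.

For $k<\tau$, Lemma 1 puts (2) in the form
$$w_{k+1}=w_k-\eta_k\nabla F(w_k)-\sum_i s_{k,i}g_{k,i}+\eta_km_k.\tag{6}$$
Here $m_k=\nabla F(w_k)-\nabla F_{B_k}(w_k)-\xi_k$ is a martingale difference with bounded conditional variance. The *kick* $s_{k,i}$ is zero unless spike $i$ is fired and its example is in $B_k$. In that case,
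$$s_{k,i}\asymp\frac{\eta_k}{\sqrt{z_i(w_k)}},\qquad g_{k,i}=\nabla z_i(w_k)+O\big(\sqrt{z_i(w_k)}\big).\tag{7}$$
The error term absorbs the bounded difference $\nabla_w\Phi_{x,A}-\nabla F_x$. Put $s_k=\sum_is_{k,i}$, and set $s_k=m_k=0$ for $k\ge\tau$.

**Balance.** Choose $e$ in the span of the $\nu_i$ with $e\cdot\nu_i=1$ for all $i$, and put $\Lambda=\sum_i\lambda_i$. For small $R$,
$$e\cdot g_{k,i}\in[\tfrac12,2],\qquad-e\cdot\nabla F\in[\tfrac12\Lambda,2\Lambda].$$
Take the scalar product of (6) with $e$ and sum over $j\le k<l$, where $l<\tau$. This gives
$$c\sum\eta_k-C\Big(1+\Big|\sum\eta_km_k\Big|\Big)\le\sum s_k\le C\Big(1+\sum\eta_k+\Big|\sum\eta_km_k\Big|\Big).\tag{8}$$

Write $S_n=\sum_{k<n}\eta_k$. If $\tau=\infty$ and $w_k\to w^*$, we may sum (6) and divide by $S_n$. The martingale strong law, (7), (8) and (G3) give $S_n^{-1}\sum_{k<n}s_{k,i}\to\lambda_i$ almost surely. This identifies the mean kicks with the multipliers.

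Let $\chi_k$ indicate that $k<\tau$ and $w_k$ is not silent. When $\chi_k=1$, some grazing spike is fired, so $q_k=\mathbb P(s_k>0\mid\mathcal F_k)\ge c$. Define $m_k'=1-\mathbf 1_{\{s_k>0\}}/q_k$ in this case, and $m_k'=0$ otherwise. This is a bounded martingale difference. A nonzero kick is at least $c\eta_k/\sqrt R$, so
$$\eta_k\chi_k\le C\sqrt R\,s_k+\eta_km_k'.\tag{9}$$

**Stability.** Divide the steps into consecutive windows, each with total step size in $[1,2]$. Call step $k$ *$\delta$-quiet* if $\eta_k,s_k\le\delta$ and the sums of $\eta_lm_l$ and of $\eta_lm_l'$, from the start of its window through $k$, have norm at most $\delta$.

**Lemma 2.** *If $|w_0-w^*|\le\delta_0$ and all steps $k<n\wedge\tau$ are $\delta_0$-quiet, then $\tau>n$. If $\tau=\infty$ and, for every $\delta>0$, all sufficiently late steps are $\delta$-quiet, then $w_k\to w^*$.*

*Proof.* Consider $\delta$-quiet steps in a window starting at $j$, and put
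$$\tilde w_k=w_k-\sum_{l=j}^{k-1}\eta_lm_l.$$
Then $|\tilde w_k-w_k|\le\delta$. The increments of $\tilde w$ are those of (6) without the noise, and have length $O(\delta)$.

*Normal directions.* Let $u(w)$ be the vector in the span of the $\nu_i$ with $u\cdot\nu_i=z_i(w)$. Fix $\varepsilon>0$ such that $\varepsilon|e|\le1/2$ and $-\lambda\cdot z\ge4\varepsilon\Lambda|u|$ whenever $z\le0$. Define
$$N=|u|+\varepsilon\,e\cdot u\asymp|z|.$$
The derivative $Du(w^*)$ is the orthogonal projection onto that span. Hence, at $w_k$ with $u\ne0$,
$$\nabla N\cdot g_{k,i}=\frac{z_i}{|u|}+\varepsilon+O(\sqrt R),\qquad\nabla N\cdot\nabla F=-\frac{\lambda\cdot z}{|u|}-\varepsilon\Lambda+O(R).$$

Suppose that $N(\tilde w_k)\ge C_1\delta$, with $C_1$ large. Along the next increment of $\tilde w$, the gradient of $N$ differs from $\nabla N(w_k)$ by $O(1/C_1+\delta)$. Kicks occur only where $z_i>0$, so
$$N(\tilde w_{k+1})-N(\tilde w_k)\le-\tfrac\varepsilon2s_k-\varepsilon\Lambda\eta_k+C\eta_k\chi_k\le-\varepsilon\Lambda\eta_k+C\eta_km_k',$$
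where the second inequality uses (9). Sum from just after the last time at which $N(\tilde w)<C_1\delta$, or from $j$ if there is no such time. We obtain
$$N(w_k)\le\big(N(w_j)-\varepsilon\Lambda(S_k-S_j)\big)_++C\delta.\tag{10}$$

*Tangential directions.* Put $f=F\circ\pi-F(w^*)\asymp|\pi(w)-w^*|^2$. On $M$, the vector $\nabla f$ is the tangential part of $\nabla F$. Thus (P2) gives
$$\nabla f\cdot\nabla F\ge cf-C|z|,\qquad\nabla f\cdot\nabla z_i=O(|z|).$$
When $|z(w_k)|\le C\delta$, Taylor's formula and (7) yield
$$f(\tilde w_{k+1})\le(1-c\eta_k)f(\tilde w_k)+C\sqrt\delta\,(\eta_k+s_k).$$
By (8), the sum of $\eta_k+s_k$ over the window is at most $C$. If $|z|\le C\delta$ throughout, then $f\le f(w_j)+C\sqrt\delta$ within the window, and $f\le e^{-c}f(w_j)+C\sqrt\delta$ at its end.

Under the first hypothesis, these bounds and (10) give $|w_k-w^*|\le C\delta_0^{1/4}$ up to and including time $n\wedge\tau$. For small $\delta_0$, this excludes an exit. Under the second hypothesis they give $\limsup|w_k-w^*|\le C\delta^{1/4}$ for every small $\delta$. ∎

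### 4.3 Proof of Theorem 1

**Distribution of the kicks.** For $k\ge1$, let $E_{k,i}$ be the event that $k<\tau$, spike $i$ is fired at $w_k$, and $z_i(w_k)\le\eta_k$. Put $p_k=\sum_i\mathbb P(E_{k,i})$ and $p_0=0$. Call the kick $s_{k,i}$ *shallow* on $E_{k,i}$ and *deep* otherwise. Deep kicks are at most $C\sqrt{\eta_k}$. Write $s_k^{\rm sh}$ and $s_k^{\rm deep}$ for the two totals.

Given $\mathcal F_{k-1}$ and $B_{k-1}$, the log-density of $w_k$ is $C/\eta_{k-1}$-Lipschitz. In the chart $(\pi,z)$, its density therefore changes by a bounded factor as $z_i$ ranges over $(0,\eta_k]$ with the other coordinates fixed. By Lemma 1 and the shape of $U$, this variation does not affect $E_{k,i}$.

Conditionally on $E_{k,i}$, the variable $z_i/\eta_k$ thus has density between $c$ and $C$ on $(0,1]$. Since $B_k$ is independent of $\mathcal F_k$, (7) gives
$$\mathbb E(s_k\wedge1)\ge c\sqrt{\eta_k}\,p_k,\qquad\mathbb Es_k^{\rm sh}\le C\sqrt{\eta_k}\,p_k,\tag{11}$$
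$$\mathbb P(s_k>\rho)\asymp\eta_kp_k\rho^{-2}\qquad(\rho\ge C\sqrt{\eta_k}).\tag{12}$$

Put $\Theta_n=\mathbb ES_{n\wedge\tau}$. Doob's inequality gives
$$\mathbb E\max_{l\le n}\Big|\sum_{k<l}\eta_km_k\Big|\le C\sqrt{\eta_0\Theta_n}.\tag{13}$$
We also use summation by parts. If $\sum_{k<n}a_k\le C+\sum_{k<n}b_k$ for every $n$, monotonicity of the step sizes implies
$$\sum_{k<n}\sqrt{\eta_k}\,a_k\le C\sqrt{\eta_0}+\sum_{k<n}\sqrt{\eta_k}\,b_k.\tag{14}$$

**Upper bound on the escape probability.** Apply (8) up to $l=(n\wedge\tau)-1$, and bound the remaining truncated kick by one. With (13), this gives $\sum_{k<n}\mathbb E(s_k\wedge1)\le C(1+S_n)$. By (11) and (14),
$$\sum_{k<n}\eta_kp_k\le C(\sqrt{\eta_0}+H_n).\tag{15}$$

Let $U_0$ be the ball of radius $\delta_0$ about $w^*$. A silent start has $s_0=0$. Lemma 2, (12) and the martingale maximal inequality in each window give
$$\mathbb P(\tau\le n)\le C\delta_0^{-2}\Big(\sum_{k<n}\eta_kp_k+\mathbb E\sum_{k<n\wedge\tau}\eta_k^2\Big).\tag{16}$$
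Together with (15), this proves the first bound in (4).

If $H_\infty<\infty$, the same estimates and the Borel–Cantelli lemma show that, for every $\delta>0$, all late steps are $\delta$-quiet almost surely. Lemma 2 then gives convergence on $\{\tau=\infty\}$.

For the reverse direction, allow any $w_0\in U$. A kick away from one critical surface can carry the weights across another. We must show that deep kicks produced in this way cannot by themselves supply the force required by (8).

**Entries into the firing region.** Call $k\ge2$ an *entry* if $k<\tau$, $w_{k-1}$ is silent and $w_k$ is not. We claim that
$$\mathbb P(k\text{ is an entry})\le C\big(p_k+\mathbb P(\tau=k)+\eta_k\mathbb P(\tau\ge k)\big).\tag{17}$$

Condition on $\mathcal F_{k-1}$ and $B_{k-1}$, with $\tau\ge k$ and $w_{k-1}$ silent. Write $\eta=\eta_{k-1}$ and $w_k=v-\eta\xi$, so that $z_i(v)\le C\eta$. Log-concave variables have finite fourth moments. We may therefore restrict to $|\xi|\le\eta^{-1/4}$ at a cost $C\eta$ in probability. Then
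$$z_i(w_k)/\eta=X+O(\sqrt\eta),\qquad X=z_i(v)/\eta-\nabla z_i(v)\cdot\xi.$$

The variable $X$ has mean at most $C$, variance at most $C$ and a $C$-Lipschitz log-density. Its density is log-concave, because marginals preserve log-concavity [19], so its hazard rate is nondecreasing [20].

By Chebyshev's inequality and the Lipschitz bound, the density of $X-\mathbb EX$ is bounded below on every fixed bounded interval. Since $-1-\mathbb EX\ge-C$, the hazard rate of $X$ at $-1$ is at least $c$. Using the Lipschitz bound again,
$$\mathbb P(X>-1)\le C\,\mathbb P(\tfrac18<X<\tfrac14).$$
As $\eta\le2\eta_k$, it follows that, conditionally,
$$\mathbb P(z_i(w_k)>0)\le C\,\mathbb P(0<z_i(w_k)\le\eta_k)+C\eta.$$
By Lemma 1, the event on the right implies $E_{k,i}$, or $\tau=k$, or $z_j(w_k)>0$ for some $j<i$. Induction on $i$ proves (17).

**Deep kicks.** A *burst* is a maximal run of steps with $\chi_k=1$ in the range $1\le k<n$. It starts at an entry $j$ or at $j=1$. For this burst, put $a=C_2\sqrt{\eta_j}$ with $C_2$ large, and define
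$$\Pi(w)=\inf\big\{|w-v|+\varepsilon\,e\cdot(w-v):v\in U',\ z_i(v)\le-a\text{ for all }i\big\}.$$
This function is nonnegative and $2$-Lipschitz. It is at most $C$ on $U$ and at most $Ca$ at silent points of $U$.

Let $\Delta$ be the displacement caused by the deep kicks in one step of the burst, and let $s=s_k^{\rm deep}\le C\sqrt{\eta_j}$. For every admissible $v$ and every contributing index $i$,
$$g_{k,i}\cdot(w_k-v)\ge z_i(w_k)-z_i(v)-C\sqrt R\,|w_k-v|\ge a-C\sqrt R\,|w_k-v|.$$
Also $|\Delta|^2\le Cs^2\le2as$, by the choice of $C_2$. Expanding the square gives
$$|w_k+\Delta-v|\le|w_k-v|+C\sqrt R\,s.$$
Since $e\cdot\Delta\le-s/2$, we have $\Pi(w_k+\Delta)\le\Pi(w_k)-\varepsilon s/4$ for small $R$. Bound the other terms of (6) by the Lipschitz property and telescope:
$$\sum_{\rm burst}s_k^{\rm deep}\le C\,\Pi(w_j)+C\sum_{\rm burst}\big(s_k^{\rm sh}+\eta_k(1+|m_k|)\big).\tag{18}$$

At an entry,
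$$\Pi(w_j)\le Ca+C\eta_{j-1}(1+|m_{j-1}|)\le C\sqrt{\eta_j}+C\eta_{j-1}^{3/2}|m_{j-1}|^2.$$
Moreover, (9) gives
$$\mathbb E\big[\chi_k\eta_k(1+|m_k|)\big]\le C\sqrt R\,\mathbb Es_k.$$
These expectations are finite by (11). Sum (18) over all bursts and add the shallow kicks. Use (11) and (17), and absorb the term containing $\sqrt R$ on the left. The result is
$$\sum_{1\le k<n}\mathbb Es_k\le C+C\sqrt{\eta_0}\,\Theta_n+C\sum_{k<n}\sqrt{\eta_k}\,p_k.\tag{19}$$

**Escape.** By (8) and (13), the left side of (19) is at least $c\Theta_n-C-C\sqrt{\eta_0\Theta_n}$. For small $\bar\eta$, it follows that
$$\sum_{k<n}\eta_k\mathbb P(k<\tau)=\Theta_n\le C+C\sum_{k<n}\sqrt{\eta_k}\,p_k.$$
Applying (14) gives
$$\mathbb EH_\tau\le C+C\sum_k\eta_kp_k.\tag{20}$$

Let $\rho\ge1$. If $s_k>C\rho$ with $C$ large and $\eta_k|\xi_k|\le1$, then $e\cdot(w_{k+1}-w_k)<-\rho|e|$. This step is longer than $\rho$ and leaves $U$. The condition on $\xi_k$ is independent of $s_k$ and has probability at least $1/2$. These exit events are disjoint for different $k$, so (12) gives
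$$c\rho^{-2}\sum_k\eta_kp_k\le\mathbb P\big(\tau<\infty,\ |w_\tau-w_{\tau-1}|>\rho\big).\tag{21}$$
Taking $\rho=1$ in (21) and using (20) proves $\mathbb EH_\tau\le C$ for every $w_0\in U$.

If $H_\infty=\infty$, then $\tau<\infty$ almost surely. For a silent start in $U_0$, (16) now yields
$$1\le C\delta_0^{-2}\Big(\sum_k\eta_kp_k+\sqrt{\eta_0}\,\mathbb EH_\tau\Big).$$
Thus $\sum\eta_kp_k\ge c\delta_0^2$ for small $\bar\eta$, and (21) proves (5). This completes part (b).

**Arbitrary initial weights.** Suppose that $H_\infty<\infty$. Every $w_j$ with $j\ge1$ has an everywhere positive density. It therefore lies in the silent part of $U_0$ with positive probability. For large $j$, part (b) applied from time $j$ gives convergence with conditional probability at least $1/2$.

Suppose that $H_\infty=\infty$. If $\eta_k\to0$, the bound on $\mathbb EH_\tau$ applies from every sufficiently late time and every point of $U$. The iterates therefore almost surely do not stay in $U$ from any time onward. If $\eta_k\not\to0$, the increments have uniformly bounded conditional densities and almost surely do not tend to zero. This proves (a).

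**Clipping.** For large $k$, clipping acts in $U$ only when $s_k>0$. If it multiplies the batch gradient by $\theta<1$, then $\theta s_k\asymp\eta_kG_k$. Equation (6) remains valid with kicks $\theta s_{k,i}$, provided we absorb $(1-\theta)\eta_k\nabla F_{B_k}$ into the directions $g_{k,i}$. This changes them by $O(1/G_k)$.

Consequently (8), (9) and the proof of Lemma 2 apply once $1/G_k\le\delta$. All kicks are now $O(\eta_kG_k)$ and tend to zero. If $\sum\eta_k^2<\infty$, the maximal inequality and the Borel–Cantelli lemma supply the remaining quietness conditions. Starting from a late visit to $U_0$ proves (c). ∎

### 4.4 Proof of Theorem 2

Without noise, the spread of the overshoot must come from the dynamics. The map $z\mapsto z^{-1/2}$ stretches a short curve of weights across many return times, much as the Gauss map does for continued fractions.

Replace $z$ by the signed distance to $M$, which preserves Lemma 1. Write $\nu=\nabla z(w^*)$ and $\nabla F(w^*)=-\lambda\nu$. On the firing side,
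$$\nabla\mathcal L(w)=z^{-1/2}\,Y(w,\sqrt z),\qquad Y(w^*,0)=\beta\nu,\quad\beta>0,$$
with $Y$ smooth.

Take $U_0$ of the same form as $U$, inside the ball of radius $\delta_0/2$. By Fubini's theorem, it suffices to prove uniform bounds when $w_0$ is uniform on one silent normal segment of $U_0$.

**Regular curves.** A *regular curve at time $k$* is a $C^2$ curve $\gamma:(0,\ell]\to\mathbb R^P$ with a probability density $\varrho$ on its parameter, such that
$$z(\gamma(t))=t,\quad\ell\le2\lambda\eta_{k-1},\quad|\gamma'|\le2,\quad|\gamma''|\le\eta_k^{-1},\quad|(\log\varrho)'|\le\eta_k^{-1}.$$
In particular, $\varrho\asymp1/\ell$. Call the curve *long* if $\ell\ge\lambda\eta_{k-1}/2$, and *short* otherwise. We show that the law of the weights at each visit to the firing side, conditional on the visit times so far, is a regular curve.

Consider a regular curve that meets $U$, and write $\eta=\eta_k$. Use the parameter $s=\eta/\sqrt t$, whose minimum is $s_{\min}=\eta/\sqrt\ell\ge c\sqrt\eta$. The next step maps the curve to
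$$\tilde\gamma(s)=\gamma(\eta^2/s^2)-s\,Y\big(\gamma(\eta^2/s^2),\eta/s\big).$$
For a suitable constant $C_3$, all points with $s\ge C_3R$ have left $U$ by time $k+1$.

On $s_{\min}\le s\le2C_3R$, the functions $t=\eta^2/s^2$ and $q=\eta/s$ satisfy
$$|t'|+|sq'|\le C\sqrt\eta,\qquad|t''|+|q'|+|sq''|\le C.$$
The transported density is $\tilde\varrho(s)=2\eta^2s^{-3}\varrho(\eta^2/s^2)$. Differentiation therefore gives
$$\tilde\gamma'=-\beta\nu+O(\sqrt R),\qquad|\tilde\gamma''|\le C,\qquad\tilde\varrho+|(\log\tilde\varrho)'|\le C\eta^{-1/2}.\tag{22}$$
Also $-z(\tilde\gamma(s))\asymp s$, so this image is silent.

**The return.** Let $\Psi_l$ be the composition of the maps $w\mapsto w-\eta_j\nabla F(w)$ for $k<j<l$. We need it only for total step size $O(R)$. In this range its trajectories stay within $O(R)$ of $w^*$. The chain rule and the discrete Gronwall inequality give $D\Psi_l=\mathrm{Id}+O(R)$ and $|D^2\Psi_l|\le C$.

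Thus $h_l=z\circ\Psi_l\circ\tilde\gamma$ satisfies
$$h_l'=-\beta+O(\sqrt R),\qquad|h_l''|\le C,\qquad h_l-h_{l-1}=\eta_{l-1}(\lambda+O(R)).$$
The parameters returning at time $l$ form the interval $\{h_{l-1}\le0<h_l\}$, of length $O(\eta)$. Keep the intervals that begin below $C_3R$.

Each kept interval is mapped by $h_l$ onto some $(0,\ell']$ with $\ell'\le2\lambda\eta_{l-1}$. By (22), the curve $\Psi_l\circ\tilde\gamma\circ h_l^{-1}$ has speed $1+O(\sqrt R)$ and bounded second derivative. Its log-density has derivative $O(\eta^{-1/2})$. It is therefore regular at time $l$.

All these curves are long, except possibly the one from the interval containing $s_{\min}$. Indeed, $h_{l-1}=0$ at the left endpoint of every other interval. By (22), the next overshoot, restricted to the event that its curve is short, has a density bounded by
$$C\eta_k^{-1/2}\quad\text{on }(0,C\eta_k].\tag{23}$$

The same return argument applies to the initial segment. Extend its far end by $O(\eta_0)$ to complete the last return interval. This costs at most a factor of two in our upper bounds, and it makes all first curves long.

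Stop the construction when a curve misses $U$ or the parameter is not kept. In either case the actual trajectory has exited.

**Counting the returns.** Let $k_j$ be the successive visit times whose curves meet $U$, up to this stopping. Put
$$\sigma_j=\frac{\eta_{k_j}}{\sqrt{z(w_{k_j})}},\qquad X_n=\mathbb E\sum_{k_j<n}\eta_{k_j}.$$
Every kick before $\tau$ occurs at some $k_j$ and is comparable to $\sigma_j$. On a long curve at time $k$,
$$\mathbb E\sigma\le C\sqrt{\eta_k},\qquad\mathbb P(\sigma>\rho)\le C\eta_k\rho^{-2},$$
and the second bound can be reversed, up to a constant, when $\rho\ge C\sqrt{\eta_k}$.

By (23), a visit at time $k$ has a short successor with probability at most $C\sqrt{\eta_k}$. That successor contributes at most $C\eta_k$ to the mean of the next $\sigma$, and at most $C\eta_k^{3/2}\rho^{-2}$ to its tail. Long curves therefore account for at least half of $X_n$, and
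$$\mathbb E\,\#\{j:k_j<n,\ \sigma_j>\rho\}\le C\rho^{-2}X_n,\qquad\mathbb E\sum_{k_j<n}\sqrt{\eta_{k_j}}\,\sigma_j\le CX_n.\tag{24}$$

Each completed return uses total step size
$$S_{k_{j+1}}-S_{k_j}\asymp\sigma_j\ge c\sqrt{\eta_{k_j}}.$$
Hence $\sum_{k_j<n}\sqrt{\eta_{k_j}}\le C(1+S_n)$, and (14) gives $X_n\le C(\sqrt{\eta_0}+H_n)$. Here $m_k=m_k'=0$. Lemma 2 and (24) thus prove the first bound in (4). If $H_\infty<\infty$, they also show that the kicks tend to zero almost surely and that $w_k\to w^*$ on $\{\tau=\infty\}$.

Finally, $\sigma_j>2C_3R$ can occur at most once. The lower tail bound on long curves implies $X_\infty\le C$. Splitting $H_\tau$ into the initial approach and the successive returns gives
$$H_\tau\le C\sqrt{\eta_0}+C\sum_j\sqrt{\eta_{k_j}}\,\sigma_j.$$
By (24), $\mathbb EH_\tau\le C$. The two final assertions of the theorem follow. ∎
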